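# How Narrow Can the Bottleneck Be? Optimal Widths for the Bottleneck Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bottleneck Simulator of Serban et al. (2018) passes every transition through a discrete abstract state and then resamples a full state from logged data. We ask how many abstract states it needs when the abstraction is chosen as well as possible. Let $K$ be the number of abstract states, $H$ the effective horizon and $C$ the concentrability coefficient of the data. We show that every finite MDP has a randomized abstraction whose value error and policy loss are $O(H^2\ln(1+C)/K^2)$, whatever the numbers of states and actions. Earlier results give $O(H^2/K)$ for the value error and $O(H^3/K)$ for the policy loss. For $H\ge2$ and $C\ge 4H^2$ we prove a matching lower bound against all abstractions: under both criteria the optimal worst-case rate is $\Theta(\min\{H,\,H^2/K,\,H^2\ln C/K^2\})$. For deterministic abstractions the optimal rate is $\Theta(H^2/K)$ when $K$ is large. Randomizing each state between two abstract states therefore gives a quadratically narrower bottleneck.

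## 1 Introduction

A model of the environment can be useful for planning even when it predicts poorly. The Bottleneck Simulator (Serban et al., 2018) is built on this observation. It predicts only the abstract class of the next state, and fills in the rest by drawing a logged state from that class. The policy still sees the full state, so the abstraction need not record which action is best.

Serban et al. bound the error of a *given* abstraction. They also suggest that an abstraction chosen for control might outperform one chosen for prediction. This raises a question about the capacity of the architecture: **given an MDP and a data distribution, how accurate is the best simulator with $K$ abstract states?**

The obvious candidate groups states into $K$ bins according to their optimal values. For rewards in $[0,1]$ and $H=1/(1-\gamma)$, it has value error $O(H^2/K)$ and policy loss $O(H^3/K)$ (Tsitsiklis & Van Roy, 1996). The recent extension of that analysis to soft aggregation gives the same orders (Li & Bertsekas, 2025). Better guarantees are available when the designer may choose how full states are drawn from each class. The Bottleneck Simulator does not allow this, because that distribution is determined by the data.

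We make three contributions. First, we construct a randomized abstraction whose error decays as $1/K^2$ and depends only logarithmically on the concentrability $C$ of the data. Second, we construct a deterministic abstraction which, for large $K$, removes a factor $H$ from the known policy loss. Third, we prove lower bounds against every abstraction. For $H\ge 2$, $C\ge4H^2$ and large $K$, the resulting worst-case rates are as follows.

| Abstraction | Criterion | Earlier guarantee | Optimal rate |
|---|---|---|---|
| Deterministic | Value error | $O(H^2/K)$ | $\Theta(H^2/K)$ |
| Deterministic | Policy loss | $O(H^3/K)$ | $\Theta(H^2/K)$ |
| Randomized | Value error | $O(H^2/K)$ | $\Theta(H^2\ln C/K^2)$ |
| Randomized | Policy loss | $O(H^3/K)$ | $\Theta(H^2\ln C/K^2)$ |

These results concern the error caused by the bottleneck itself. We work in the limit of infinite data, and the abstraction may depend on the MDP.

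## 2 Background

### 2.1 Definitions

Let $\langle S,A,P,R,\gamma\rangle$ be a finite Markov decision process (MDP) with $R(s,a)\in[0,1]$, and let $H=1/(1-\gamma)$. For $V:S\to\mathbb R$, write

$$(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad (TV)(s)=\max_a\,[R(s,a)+\gamma (PV)(s,a)].$$

The optimal value functions are $V^*=TV^*$ and $Q^*=R+\gamma PV^*$. The value of a policy $\pi$ in the true MDP is $V^\pi$.

The distribution of the logged states is an arbitrary positive distribution $\mu$ on $S$. Expectations $\mathrm E$ are taken under $\mu$, and $\|V\|_1=\mathrm E|V|$. An *instance with concentrability $C$* is an MDP together with a $\mu$ such that

$$P(s'|s,a)\le C\mu(s')\qquad\text{for all }s,a,s'. \tag{1}$$

This is the coverage condition of Munos (2003). It always holds with $C=1/\min_s\mu(s)$.

### 2.2 The Bottleneck Simulator

An *encoder of width $K$* is a conditional distribution $f(z|s)$ on at most $K$ abstract states. Abstract states that are never used are discarded. The encoder defines the simulator

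$$P_{\rm Abs}(z|s,a)=\sum_{s'}P(s'|s,a)f(z|s'),\qquad P_{\rm Abs}(s|z)=\frac{\mu(s)f(z|s)}{\sum_{\bar s}\mu(\bar s)f(z|\bar s)}. \tag{2}$$

We call $P_{\rm Abs}(s|z)$ the *decoder*. If $f$ is deterministic, (2) is exactly the model $P^\infty_{\rm Abs}$ of Serban et al. (2018, Theorem 2). In general, it is the limit of their counting estimator when each logged state is labelled by a draw from $f$.

Draw $s\sim\mu$ and $z\sim f(\cdot|s)$, and define

$$(\Pi_fV)(s)=\sum_z f(z|s)\,\mathrm E[V\mid z].$$

The optimal value functions of the simulator are given by

$$V_f=T\Pi_fV_f,\qquad Q_f=R+\gamma P\Pi_fV_f .$$

We measure an encoder by its *value error* and its *policy loss*,

$$\mathrm{Err}(f)=\|Q^*-Q_f\|_\infty,\qquad \mathrm{Loss}(f)=\max_\pi\|V^*-V^\pi\|_\infty,$$

where $\pi$ ranges over the optimal stationary policies of the simulator. The first is the criterion used by Serban et al. Both are at most $H$.

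The difficulty comes from the decoder. If it could be chosen freely, two abstract states would suffice: decode them to a maximizer and a minimizer of $V^*$, and encode by linear interpolation. Under (2), however,

$$\mathrm E[V(V-\Pi_fV)]=\mathrm E[\mathrm{Var}(V\mid z)].$$

Hence $\Pi_fV=V$ is impossible whenever $V$ takes more than $K$ values. Passing through the bottleneck necessarily shrinks values.

## 3 The Shrinkage Encoder

Since shrinkage cannot be avoided, we prescribe it. We fix a mild shrinkage operator $\Psi$, solve the MDP as though the bottleneck acted by $\Psi$, and then build an encoder that acts in exactly this way on the solution.

### 3.1 Definition

**Shrinkage.** Fix $\delta>0$, and let $\mathrm{med}$ denote the median of three numbers. Given $V:S\to\mathbb R$, let $m$ be the smallest solution of $\mathrm E[\mathrm{med}(-\delta,V-m,\delta)]=0$. This is the location estimate of Huber (1964). Move every value towards $m$ by at most $\delta$:

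$$U=\mathrm{med}(V-\delta,\ m,\ V+\delta).$$

Next, let $b_-$ and $b_+$ be the unique solutions of $\mathrm E(b_--U)^+=\delta/C$ and $\mathrm E(U-b_+)^+=\delta/C$. Clip the two tails:

$$\Psi V=\mathrm{med}\big(\min\{b_-,\mathrm EU\},\ U,\ \max\{b_+,\mathrm EU\}\big).$$

**Two-hot encoding.** Let $c_0>\dots>c_k$ be a grid covering the range of a function $W$. The *two-hot encoder of $W$* sends a state with $W(s)\in[c_{j+1},c_j]$ to

$$z=j\ \text{ with probability }\ \frac{W(s)-c_{j+1}}{c_j-c_{j+1}},\qquad z=j+1\ \text{ otherwise}.$$

Thus $\sum_z f(z|s)c_z=W(s)$. If $k=0$, all states are sent to $z=0$.

### 3.2 Construction

1. Find the fixed point $V=T\Psi V$, and put $W=\Psi V$.
2. Let $G(t)=\mathrm E[(V-W)\mathbf 1\{W\ge t\}]$ and $c_0=\max W$. While $c_j>\min W$, choose $c_{j+1}<c_j$ such that
$$\int_{c_{j+1}}^{c_j}G(t)\,dt=\mathrm E\big[(W-c_{j+1})^+(c_j-W)^+\big]. \tag{3}$$
3. Return the two-hot encoder of $W$ on this grid.

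The appendix shows that $T\Psi$ is a $\gamma$-contraction, so step 1 is a form of value iteration. Equation (3) is piecewise linear in its one unknown, and it always has a solution. It ensures that each grid point is the mean value of the states decoded from it: $c_z=\mathrm E[V\mid z]$. It follows that $\Pi_fV=\Psi V$, and so $V$ is exactly the value function of the resulting simulator.

## 4 Mathematical Analysis

We give two upper bounds and then the lower bounds. The first theorem concerns the shrinkage encoder.

**Theorem 1.** *For every instance with concentrability $C$ and every $K\ge4$, there is an encoder $f$ of width $K$, giving each state at most two possible abstract states, such that*

$$\max\{\mathrm{Err}(f),\mathrm{Loss}(f)\}\le 4H^2\min\left\{\frac1{K-3},\ \frac{2\ln(1+C)}{(K-3)^2}\right\}.$$

*Proof.* See Appendix B. ∎

The second theorem concerns deterministic encoders. Instead of binning $V^*$, it uses a partition that approximately bins the value function of its own simulator.

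**Theorem 2.** *For every instance with concentrability $C$ and every integer $k\ge1$, there is a deterministic encoder $f$ of width $2k$ such that*

$$\mathrm{Loss}(f)\le\frac{4H^2}{k}+\frac{32\,C^2H^3}{k^{3/2}}.$$

*Proof.* See Appendix C. ∎

The third theorem places no restriction on the encoder. In particular, the encoder may group states with very different values in order to make errors cancel.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $C\ge4H^2$ and $K\ge1$, and let $X$ be either $\mathrm{Err}$ or $\mathrm{Loss}$.*

*(a) On some instance with concentrability $C$, every encoder of width $K$ satisfies*
$$X(f)\ge c\min\{H,\ H^2/K,\ H^2\ln C/K^2\}.$$

*(b) On some instance with concentrability $C$, every deterministic encoder of width $K$ satisfies*
$$X(f)\ge c\min\{H,\ H^2/K\}.$$

*The bounds on the policy loss hold for every optimal policy of the simulator.*

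*Proof.* See Appendix D. ∎

Combining these theorems with the classical bound $\mathrm{Err}\le H^2/K$, recalled in Appendix A, answers our question.

**Corollary 1.** *Let $H\ge2$, $C\ge4H^2$ and $0<\varepsilon<cH$. Consider the least width at which every instance with concentrability $C$ has an encoder with $X(f)\le\varepsilon$. For randomized encoders, and under either criterion, this width is*

$$\Theta\left(\min\left\{\frac{H^2}{\varepsilon},\ H\sqrt{\frac{\ln C}{\varepsilon}}\right\}\right).$$

*For deterministic encoders it is $\Theta(H^2/\varepsilon)$ for the value error. It is also $\Theta(H^2/\varepsilon)$ for the policy loss when $\varepsilon\le C^{-4}$. All implied constants are absolute.*

The factors in these rates can be read as follows.

**Width:** A typical abstract state covers a range of values of length $\ell\approx H/K$. Deterministic encoding displaces values by order $\ell$. Two-hot encoding cancels this displacement on average and leaves a variance of order $\ell^2$. The structural discrepancy of Serban et al. is of order $\ell$ in both cases, so a bound based on it cannot detect the improvement.

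**Coverage:** The decoder favours states that are frequent in the data, which turns the variance into a drift. The drift is about $\ell^2$ times the slope of the log-density of the logged values. Tails of mass much smaller than $1/C$ are rarely reached, so the relevant slope is at most about $\ln C/H$ on average. This gives a drift of $H\ln C/K^2$ per step. The lower bound uses an exponentially tilted $\mu$, for which the drifts of all abstract states point the same way.

**Horizon:** The drift accumulates over $H$ steps. The usual passage from value error to policy loss costs a further factor $H$. We avoid it because our encoders are accurate on $V_f$, the function that the planner actually uses.

## 5 Related Work

**State aggregation:** As a planning architecture, (2) is an instance of the aggregation framework described by Li & Bertsekas (2025). Soft aggregation with a Bayes decoder goes back to Singh et al. (1994). Tsitsiklis & Van Roy (1996) bound the value error of a partition by $H$ times the variation of $V^*$ within a class. Li & Bertsekas extend this bound to overlapping classes, and ask whether a suitable choice of aggregate states can improve it. Van Roy (2006) and Petrik & Subramanian (2014) save a factor $H$ in the policy loss by changing the weights within each class, to invariant and to worst-case weights respectively. All of these bounds are first order in the class width. We keep the weights fixed by the data and change only the encoder.

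**Choosing the abstraction:** Grouping states by Bellman residuals or by current values is an established technique (Bertsekas & Castañon, 1989; Chen et al., 2021). Hutter (2014) obtains abstractions whose size is independent of the number of states. Ferrer-Mestres et al. (2020) and Yang et al. (2026) search for the best abstraction with $K$ states. In these last three works the policy sees only the abstract state, so the abstraction must also distinguish actions. Choosing a model for its effect on values is the theme of value equivalence (Grimm et al., 2020). We are not aware of earlier lower bounds for (2) that hold against all encoders.

**Interpolation and calibration:** Two-hot encoding is standard (Bellemare et al., 2017). The closest use of it to ours is by Zhang & Gurvich (2020), who cancel first-order aggregation errors by interpolation. They use lattice state spaces, smoothness assumptions and a freely chosen decoder. In quantization theory, $c_z=\mathrm E[V\mid z]$ is the centroid condition (Lloyd, 1982), and unbiased two-hot encoding is dual quantization (Pagès & Wilbertz, 2012). Equation (3) reconciles the two after a prescribed shrinkage. Van der Laan & Kallus (2025) study a centroid condition for policy evaluation under the name Bellman calibration. Finally, the proof of Theorem 2 follows the purification method for games in which each player has small influence (Azrieli & Shmaya, 2013).

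## 6 Conclusion

For $C\ge4H^2$, we have determined up to constants the width that the Bottleneck Simulator needs. A randomized encoder reaches accuracy $\varepsilon$ with about $H\sqrt{\ln C/\varepsilon}$ abstract states, while a deterministic encoder can require about $H^2/\varepsilon$.

Two ranges remain open. Our lower bounds do not cover $C<4H^2$. For deterministic encoders with $K<H^2C^4$, the upper and lower bounds on the policy loss can differ by a factor of up to $H$. We have also not studied the number of samples needed to learn these encoders.

## A Dynamic Programming Preliminaries

The matrix $\Pi_f$ is stochastic and preserves $\mu$. It is therefore nonexpansive in both $\|\cdot\|_\infty$ and $\|\cdot\|_1$. In particular $T\Pi_f$ is a $\gamma$-contraction, so for every $V$,

$$\|V_f-V\|_\infty\le H\,\|T\Pi_fV-V\|_\infty. \tag{4}$$

Condition (1) gives

$$\|PV\|_\infty\le C\|V\|_1,\qquad \|TV-TV'\|_\infty\le C\|V-V'\|_1. \tag{5}$$

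For completeness we recall the bound of Tsitsiklis & Van Roy (1996). If $f$ bins $V^*$ into $K$ intervals of length $H/K$, then

$$\mathrm{Err}(f)\le\gamma\|\Pi_fV_f-\Pi_fV^*\|_\infty+\gamma\|\Pi_fV^*-V^*\|_\infty\le\gamma\,\mathrm{Err}(f)+H/K.$$

Hence $\mathrm{Err}(f)\le H^2/K$.

**Lemma 1.** *If $\|P(\Pi_fV_f-V_f)\|_\infty\le\beta$, then $\mathrm{Err}(f)\le H\beta$ and $\mathrm{Loss}(f)\le2H\beta$.*

*Proof.* Put $R'=R+\gamma P(\Pi_fV_f-V_f)$. Then $Q_f=R'+\gamma PV_f$ and $V_f=\max_aQ_f$. So $Q_f$ is the optimal action-value function of the MDP with true transitions $P$ and rewards $R'$, and every optimal policy of the simulator is optimal in that MDP. Replacing $R'$ by $R$ changes the values and action values of every policy by at most $H\beta$. Both claims follow. ∎

## B Proof of Theorem 1

We first show that the grid (3) realizes a prescribed shrinkage exactly.

**Lemma 2.** *Let $V,W:S\to\mathbb R$ satisfy $\mathrm EV=\mathrm EW$. Suppose that $G(t)=\mathrm E[(V-W)\mathbf 1\{W\ge t\}]$ is positive for all $t\in(\min W,\max W]$. Then step 2 of the construction can be carried out and terminates. The resulting two-hot encoder satisfies $\Pi_fV=W$.*

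*Proof.* Suppose that $c_j\in(\min W,\max W]$. For $x<c_j$, consider the continuous function

$$x\mapsto\int_x^{c_j}G(t)\,dt-\mathrm E\big[(W-x)^+(c_j-W)^+\big].$$

For $x$ just below $c_j$, no value of $W$ lies in $(x,c_j)$, so the function is positive. As $x\to-\infty$, the integral stays bounded because $G=0$ below $\min W$, while the expectation tends to infinity because $\mu(W<c_j)>0$. Hence a root $c_{j+1}$ exists. The left side of (3) is positive, so $(c_{j+1},c_j)$ contains a value of $W$. Since $S$ is finite, the process stops at some $c_k\le\min W$.

Fix $j<k$ and let $\ell=c_j-c_{j+1}$. For every state $s$,

$$\Pr(z\le j\mid s)=\frac1\ell\int_{c_{j+1}}^{c_j}\mathbf 1\{W(s)\ge t\}\,dt,$$

$$\mathrm E\big[(c_z-W)\mathbf 1\{z\le j\}\mid s\big]=\frac1\ell\,(W(s)-c_{j+1})^+(c_j-W(s))^+.$$

For the second identity, note that the event $z\le j$ is certain if $W(s)\ge c_j$, is impossible if $W(s)\le c_{j+1}$, and otherwise means $z=j$. The two identities and (3) give

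$$\mathrm E\big[(V-c_z)\mathbf 1\{z\le j\}\big]=\frac1\ell\int_{c_{j+1}}^{c_j}G(t)\,dt-\frac1\ell\,\mathrm E\big[(W-c_{j+1})^+(c_j-W)^+\big]=0.$$

The left side also vanishes for $j=k$, since $\mathrm Ec_z=\mathrm EW=\mathrm EV$. Taking differences in $j$ shows that $\mathrm E[V\mid z]=c_z$ for every abstract state in use. Therefore $\Pi_fV(s)=\sum_zf(z|s)c_z=W(s)$. ∎

**Lemma 3.** *The map $\Psi$ is nonexpansive in $\|\cdot\|_\infty$ and maps $[0,H]^S$ into itself. For $W=\Psi V$, we have $\mathrm EW=\mathrm EV$ and $\|P(W-V)\|_\infty\le2\delta$. Moreover, for $t\in(\min W,\max W]$,*

$$G(t)=\begin{cases}\delta\,\big(1/C+\mu(W\ge t)\big),&t>m,\\[2pt] \delta\,\big(1/C+\mu(W<t)\big),&t\le m.\end{cases} \tag{6}$$

*Proof.* Each of $m$, $U$, $b_-$, $b_+$, $\mathrm EU$ and $\Psi V$ is, in turn, nondecreasing in $V$, and increases by $x$ when a constant $x$ is added to $V$. Applying $\Psi$ to $V\le V'+\|V-V'\|_\infty$, and then exchanging $V$ and $V'$, proves nonexpansiveness. Constants are fixed by $\Psi$, so monotonicity shows that $[0,H]^S$ is preserved.

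We have $V-U=\mathrm{med}(-\delta,V-m,\delta)$. Thus $\mathrm EU=\mathrm EV$ and $|V-U|\le\delta$. Since $\mathrm E(U-\mathrm EU)^+=\mathrm E(\mathrm EU-U)^+$, there are two cases.

- If this common value is at most $\delta/C$, then $b_+\le\mathrm EU\le b_-$, and $W$ is the constant $\mathrm EU$.
- Otherwise $b_-<\mathrm EU<b_+$, and $W$ is $U$ clipped to $[b_-,b_+]$, with $\min W=b_-$ and $\max W=b_+$.

In both cases $(U-W)^+$ and $(W-U)^+$ have the same mean, which is at most $\delta/C$. Hence $\mathrm EW=\mathrm EU$. By (1), $P$ maps each of these two functions into $[0,\delta]$. So $\|P(W-U)\|_\infty\le\delta$, and $\|P(W-V)\|_\infty\le2\delta$.

Equation (6) is vacuous in the first case. In the second, let $t\in(b_-,b_+]$. Then $\{W\ge t\}=\{U\ge t\}$, and

$$\mathrm E[(U-W)\mathbf 1\{U\ge t\}]=\mathrm E(U-b_+)^+=\delta/C.$$

If $t>m$, then $V-U=\delta$ on $\{U\ge t\}$, which gives the first line of (6). If $t\le m$, then $V-U=-\delta$ on $\{U<t\}$. Together with $\mathrm E[V-U]=0$, this gives the second line. ∎

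By Lemma 3, Lemma 2 applies to $W=\Psi V$. It remains to count the grid points.

**Lemma 4.** *For $V\in[0,H]^S$ and $W=\Psi V$, the number of grid points is at most*

$$3+\min\Big\{H/\delta,\ \sqrt{2H\ln(1+C)/\delta}\Big\}.$$

*Proof.* Discard the last grid interval, and the interval containing $m$ in its interior if there is one. Let $N$ intervals remain, so that there are at most $N+3$ grid points. The remaining intervals lie within the range of $W$, so their lengths sum to at most $H$. Each lies on one side of $m$.

Let $I=(x,y)$ be a remaining interval with $x\ge m$, and put $\ell=y-x$ and $q(t)=1/C+\mu(W\ge t)$. Substituting (6) into (3) gives

$$\delta\ell\,q(y)+\delta\,\mathrm E[(W-x)\mathbf 1\{W\in I\}]=\mathrm E[(W-x)(y-W)\mathbf 1\{W\in I\}].$$

The right side is at most $\ell\,\mathrm E[(W-x)\mathbf 1\{W\in I\}]$. Since $q(y)>0$, this forces $\ell>\delta$. The right side is also at most $\ell^2\mu(W\in I)/4$. Hence

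$$q(x)\ge q(y)+\mu(W\in I)\ge(1+4\delta/\ell)\,q(y).$$

The function $q$ is monotone with values in $[1/C,\,1+1/C]$. So the product of the factors $1+4\delta/\ell$ over these intervals is at most $1+C$. Since $\ln(1+4r)\ge r$ for $r\in[0,1]$, the sum of $\delta/\ell$ over these intervals is at most $\ln(1+C)$.

For intervals with $y\le m$, the same argument applies with the order reversed and with $q(t)=1/C+\mu(W\le t)$. Thus all $N$ intervals have length greater than $\delta$, which gives $N\le H/\delta$. By the Cauchy–Schwarz inequality,

$$N^2\le\Big(\sum\ell\Big)\Big(\sum\frac1\ell\Big)\le\frac{2H\ln(1+C)}{\delta}.\qquad∎$$

*Proof of Theorem 1.* Take

$$\delta=H\min\left\{\frac1{K-3},\frac{2\ln(1+C)}{(K-3)^2}\right\}.$$

By Lemma 3, $T\Psi$ is a $\gamma$-contraction of $[0,H]^S$. Let $V$ be its fixed point, and let $f$ be the encoder of Section 3.2. By Lemma 4, $f$ has width $K$. By Lemma 2, $\Pi_fV=\Psi V$, so $V=T\Pi_fV$ and therefore $V=V_f$. Lemma 3 now gives $\|P(\Pi_fV_f-V_f)\|_\infty\le2\delta$, and Lemma 1 completes the proof. ∎

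The fixed point need not be computed exactly. Starting from $V=0$, after $\lceil H\ln(H/\delta)\rceil$ iterations of $T\Psi$ we have $\|T\Psi V-V\|_\infty\le\delta/H$. By (4), the encoder built from this $V$ satisfies $\|V_f-V\|_\infty\le\delta$. Lemma 1 then applies with $\beta=4\delta$.

## C Proof of Theorem 2

We use the following consequence of the Efron–Stein inequality (Boucheron et al., 2013, Corollary 3.2). If a function of independent random variables changes by at most $d_i$ when the $i$th variable is changed, then its variance is at most $\frac14\sum_id_i^2$.

**A random partition.** Let $w=H/k$. Call a state *heavy* if $\mu(s)>1/k$. There are at most $k-1$ heavy states. For $V\in[0,H]^S$, draw a deterministic encoder $F$ as follows. Each heavy state receives its own class. Every other state is independently assigned a fixed label, drawn from the two-hot encoder of $V$ on the grid $\{0,w,\dots,kw\}$. Every outcome has width $2k$, and $V$ varies by at most $2w$ within each of its classes.

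The probabilities of the finitely many encoders depend continuously on $V$. Hence $V\mapsto\mathbb E_F[T\Pi_FV]$ is a continuous map of $[0,H]^S$ into itself. By Brouwer's theorem it has a fixed point, which we denote by $V$ from now on.

**Concentration.** Suppose that a state $s$ is removed from its class and made a singleton. This changes $\Pi_FV(s)$ by at most $2w$. On the rest of the class, $\Pi_FV$ changes by a constant, and $\mathrm E[\Pi_FV]$ is unchanged. The total change in $\|\cdot\|_1$ is therefore at most $4w\mu(s)$.

Relabelling $s$ consists of one such step and the reverse of another, so it changes $\Pi_FV$ by at most $8w\mu(s)$ in $\|\cdot\|_1$. By (5), it changes each coordinate of $T\Pi_FV$ by at most $8Cw\mu(s)$. Each coordinate therefore has variance at most

$$16C^2w^2\sum_{s\text{ not heavy}}\mu(s)^2\le\frac{16C^2w^2}{k}.$$

The mean of $T\Pi_FV$ is $V$, so $\mathbb E_F\|T\Pi_FV-V\|_1\le4Cw/\sqrt k$. Fix an outcome $f$ for which $\rho=T\Pi_fV-V$ satisfies $\|\rho\|_1\le4Cw/\sqrt k$.

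**The simulator of $f$.** Put $V'=V+\rho=T\Pi_fV$. By (5), $\|T\Pi_fV'-V'\|_\infty\le C\|\rho\|_1$. By (4), $\|V_f-V'\|_\infty\le HC\|\rho\|_1$. Applying $P(\Pi_f-I)$ to each term of $V_f=V+\rho+(V_f-V')$ gives

$$\|P(\Pi_fV_f-V_f)\|_\infty\le2w+2C\|\rho\|_1+2HC\|\rho\|_1\le2w+\frac{16HC^2w}{\sqrt k}.$$

Lemma 1 completes the proof. ∎

## D Proof of Theorem 3

### D.1 States and Data Distribution

Set

$$L=\lfloor H\rfloor\ge H/2,\qquad n=64K,\qquad M=Ln,\qquad \eta=\frac1{16n},\qquad \Lambda=\ln\frac{C}{2H}\ge\frac12\ln C.$$

The states are the pairs $(j,i)$ with $1\le j\le L$ and $1\le i\le n$. We identify $(j,i)$ with the integer $s=(j-1)n+i$. The states with a given $j$ form *block $j$*. A *half-block* is any subset of a block with $n/2$ elements. We write $\mathrm{avg}_B$ for the unweighted average over a set $B$.

Let $\mu(s)\propto e^{\theta s}$ with $\theta=\Lambda/M$. Then $\mu(s)\ge e^{-\Lambda}/M$. The uniform distribution on a block or half-block is therefore at most $2Le^\Lambda\mu\le C\mu$. The conditional distribution of $\mu$ on block $L$ is at most $L\mu\le C\mu$. We use only these transition distributions, so (1) holds.

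The optimal value function of each MDP below will be

$$u(j,i)=\frac H2+\frac{j-1}8+i\eta.$$

We have $(1-\gamma)u\in[1/2,5/8]$. Values of $u$ in the same or adjacent blocks differ by at most $3/16$. Consequently, if $x$ is a value of $u$, and $y$ is a weighted average of $u$ on the same or an adjacent block, then

$$x-\gamma y=(1-\gamma)x+\gamma(x-y)\in[5/16,\,13/16]. \tag{7}$$

### D.2 Every Encoder Creates a Drift

Call $V:S\to\mathbb R$ *spread* if it is nondecreasing and the set $J=\{t<M:V(t+1)-V(t)\ge\eta\}$ has at least $3M/4$ elements. Define

$$\delta_{\rm rand}=2^{-26}\frac HK\min\Big\{1,\frac\Lambda K\Big\},\qquad \delta_{\rm det}=2^{-12}\frac HK.$$

**Lemma 5.** *Let $f$ have width $K$, let $V$ be nondecreasing, and let $\xi=\Pi_fV-V$.*

1. *We have $\mathrm{avg}_S\,\xi\ge0$.*
2. *If $V$ is spread, then $\mathrm{avg}_S\,\xi\ge\delta_{\rm rand}$.*
3. *If $V$ is spread and $f$ is deterministic, then $\mathrm{avg}_B\,\xi\ge\delta_{\rm det}$ for some half-block $B$.*

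*Proof.* **Part 1.** Let $N_z=\sum_sf(z|s)$ and $\nu_z(s)=f(z|s)/N_z$. Then $\sum_zN_z=M$, and the decoder is $\mu_z(s)\propto e^{\theta s}\nu_z(s)$. Summation by parts gives

$$\sum_s\xi(s)=\sum_zN_z\sum_{t<M}\big(V(t+1)-V(t)\big)\kappa_z(t),\qquad \kappa_z(t)=\mu_z(s>t)-\nu_z(s>t). \tag{8}$$

Fix $z$ and $t$. Put $p=\nu_z(s\le t)$ and $\alpha=\sum_{s\le t}\nu_z(s)e^{-\theta(t-s)}\le p$. Since $\sum_{s>t}\nu_z(s)e^{\theta(s-t)}\ge1-p$,

$$\mu_z(s>t)\ge\frac{1-p}{1-p+\alpha}\ge(1-p)(1+p-\alpha).$$

Therefore

$$\kappa_z(t)\ge(1-p)\sum_{s\le t}\nu_z(s)\big(1-e^{-\theta(t-s)}\big)\ge0. \tag{9}$$

All terms of (8) are thus nonnegative.

**Part 2.** Call $z$ *good* if $N_z\ge16L$ and $\nu_z(J)\ge1/2$. The sum of $N_z$ over those $z$ failing the first condition is at most $16KL=M/4$. The sum over those failing the second is at most $2|S\setminus J|\le M/2$. Hence $\sum_{z\text{ good}}N_z\ge M/4$.

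Let $z$ be good. Every atom of $\nu_z$ has mass at most $1/N_z\le1/(16L)$. The indices $t$ with $\nu_z(s\le t)<1/8$ have total $\nu_z$-mass at most $1/8$. Those with $\nu_z(s\le t)>7/8$ have total mass at most $1/8+1/16$. So the indices $t\in J$ with $\nu_z(s\le t)\in[1/8,7/8]$ have mass at least $1/8$, and there are at least $2L$ of them.

For each such $t$, we have $\nu_z(s\le t-L)\ge1/8-1/16=1/16$. Since $\theta L=\Lambda/(64K)$ and $1-e^{-x}\ge\frac12\min\{1,x\}$, inequality (9) gives

$$\kappa_z(t)\ge\frac18\cdot\frac1{16}\,(1-e^{-\theta L})\ge2^{-14}\min\{1,\Lambda/K\}.$$

Substituting into (8) and using $\eta=2^{-10}/K$,

$$\mathrm{avg}_S\,\xi\ge\frac14\cdot2L\eta\cdot2^{-14}\min\{1,\Lambda/K\}\ge\delta_{\rm rand}.$$

**Part 3.** The values $V(t)$ for $t\in J$ are $\eta$-separated, and $\Pi_fV$ takes at most $K$ values. Hence at most $K(16L+1)\le M/2$ indices in $J$ have $|\xi|\le8L\eta$. At least $M/4$ indices have $|\xi|>8L\eta$, so

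$$\mathrm{avg}_S|\xi|\ge2L\eta\ge4\delta_{\rm det}.$$

Let $d$ be the largest half-block average of $\xi$. By part 1, $d\ge0$. Within one block, let $\bar\xi$ be the average of $\xi$, let $y\le d$ be the average of its $n/2$ largest values, and let $x$ be a median. The block average of $|\xi-x|$ equals $y-\bar\xi$. Also $|x-\bar\xi|\le y-\bar\xi$ and $|\bar\xi|\le2d-\bar\xi$. So the block average of $|\xi|$ is at most $4d-3\bar\xi$. Averaging over blocks and using part 1 gives $\mathrm{avg}_S|\xi|\le4d$. Therefore $d\ge\delta_{\rm det}$. ∎

Let $\delta_*=\delta_{\rm rand}$ for part (a) of the theorem, and $\delta_*=\delta_{\rm det}$ for part (b). For an encoder $f$ of the relevant class, write

$$\xi=\Pi_fV_f-V_f,\qquad D=\Pi_fV_f-u.$$

Lemma 5 shows that

$$\text{if }V_f\text{ is spread, then }\mathrm{avg}_B\,\xi\ge\delta_*\text{ for some half-block }B. \tag{10}$$

The function $V_f$ depends on the encoder, which could try to escape (10) by collapsing or reordering its values. The next two MDPs are designed to prevent this.

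### D.3 Policy Loss

Let $g=\min\{1/16,\delta_*/5\}$. A state $s$ in block $j$ has the following actions.

- *Advance.* If $j<L$, move to a uniformly random state of block $j+1$. If $j=L$, move according to $\mu$ conditioned on block $L$. The reward is $u(s)-\gamma(Pu)(s,\text{advance})$.
- *Linger in $B$*, for each half-block $B$ of block $j$. Move to a uniformly random state of $B$. The reward is $u(s)-\gamma\,\mathrm{avg}_Bu-g$.

The rewards lie in $[0,1]$ by (7). We have $Tu=u$, so $V^*=u$. In the simulator,

$$Q_f(s,\text{advance})=u(s)+\Delta_j,\qquad Q_f(s,\text{linger in }B)=u(s)-g+\gamma\,\mathrm{avg}_BD,$$

where $\Delta_j=\gamma(PD)(s,\text{advance})$ depends only on $j$. All states of a block therefore rank the actions in the same way.

Suppose that advancing is optimal in the simulator in every block. Then $V_f=u+\Delta_j$ on block $j$, and

$$\gamma\,\mathrm{avg}_BD\le g+\Delta_j\qquad\text{for every half-block }B\text{ of block }j. \tag{11}$$

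Averaging (11) over two complementary halves of block $j+1$ gives $\Delta_j\le\Delta_{j+1}+g$. Since $u(j+1,1)-u(j,n)=1/16+\eta$, every increment of $V_f$ is at least $\eta$. So $V_f$ is spread.

Let $\chi$ be the indicator of block $L$. Both $\chi$ and $V_f$ are nondecreasing in $s$, so their covariance is nonnegative under any distribution. Hence

$$\mathrm E[\chi\xi]=-\mathrm E[\mathrm{Cov}(\chi,V_f\mid z)]\le0.$$

On block $j$ we have $D=\Delta_j+\xi$. Thus $\Delta_L=\gamma(\Delta_L+\mathrm E[\xi\mid\chi=1])\le\gamma\Delta_L$, and so $\Delta_L\le0$. It follows that $\Delta_j\le Hg$ for all $j$. By (11) and $\gamma\ge1/2$, every half-block $B$ of block $j$ satisfies

$$\mathrm{avg}_B\,\xi=\mathrm{avg}_BD-\Delta_j\le\frac{g+(1-\gamma)\Delta_j}{\gamma}\le4g<\delta_*.$$

This contradicts (10).

Consequently, in some block a lingering action is strictly better in the simulator than advancing. Every optimal policy of the simulator lingers at all states of that block. In the true MDP it then never leaves the block, and its value there is $u-Hg$. Its loss is therefore at least $H\min\{1/16,\delta_*/5\}$.

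### D.4 Value Error

A state $s$ in block $j$ now has one action for each half-block $B$ of each block $j'\le j$. Actions may be duplicated so that all states have the same number. The action moves to a uniformly random state of $B$, with reward

$$\min\{u(s),u(j',n)\}-\gamma\,\mathrm{avg}_Bu.$$

Again the rewards lie in $[0,1]$ by (7), and $V^*=u$. Moreover, $Q_f(s,B)-Q^*(s,B)=\gamma\,\mathrm{avg}_BD$.

Let $d_j$ be the largest half-block average of $D$ in block $j$, so that $\gamma d_j\le\mathrm{Err}(f)$. Define $\tilde V(j,i)=u(j,i)+\gamma d_j$. Maximizing $Q_f$ over actions gives

$$V_f(s)=\max_{s'\le s}\tilde V(s').$$

Thus $V_f$ is nondecreasing and $h=V_f-\tilde V$ is nonnegative. On block $j$ we have $\xi+h=D-\gamma d_j$. Setting $\beta=2\,\mathrm{Err}(f)/H$, every half-block $B$ of block $j$ satisfies

$$\mathrm{avg}_B(\xi+h)\le(1-\gamma)d_j\le\beta. \tag{12}$$

By part 1 of Lemma 5, it follows that $\mathrm{avg}_S\,h\le\beta$.

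Suppose that $\beta\le2^{-15}$. On block $j$, the function $h$ has the form $h(j,i)=(x_j-i\eta)^+$ for some real $x_j$. If it is positive at $n_j>n/8$ states, then its block average is at least

$$\frac{\eta\,n_j(n_j-1)}{2n}\ge\frac{\eta n}{128}=2^{-11}.$$

So this happens in at most $L/16$ blocks. In every other block, at least $7n/8-1$ increments of $V_f$ equal $\eta$. Since $n\ge64$, the total number of such increments is at least $\frac{15}{16}\cdot\frac{55}{64}M>\frac34M$. Hence $V_f$ is spread. Now (10), (12) and $h\ge0$ give $\beta\ge\delta_*$.

In all cases, therefore,

$$\mathrm{Err}(f)\ge\frac H2\min\{2^{-15},\delta_*\}.$$

Substituting the two values of $\delta_*$ here and in Section D.3, and using $\Lambda\ge\frac12\ln C$, proves Theorem 3. ∎
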